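\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}

\begin{document}

\title{Learning rates of constructive neural networks: counterexamples and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Zeng and Zhang state that their constructive feed-forward network (CFN) learns every $s$-smooth regression function at the optimal rate $m^{-2s/(2s+d)}$. We show that this theorem is false as stated, so that no proof of it at full strength exists. It fails for every $s>1$ with uniform inputs and a linear target, and for every $s>0$ when the input distribution is unrestricted. We then prove two corrected versions by short, elementary arguments. The first keeps the algorithm: if the input density is bounded below, the exact rate of CFN is $m^{-2\min\{s,1\}/(2s+d)}$. The second keeps the conclusion: after two changes to the network, the optimal rate holds for all $s>0$ and all input distributions, with the original parameters and order of computational cost.
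\end{abstract}

\begin{IEEEkeywords}
Constructive neural networks, learning rate, saturation, counterexample, leave-one-out analysis
\end{IEEEkeywords}

\section{Introduction}

Training a neural network on a large sample is expensive, and its outcome is hard to analyze. A network whose weights are given by explicit formulas avoids both difficulties, provided that it loses no statistical accuracy. In this paper, we determine the accuracy of one such scheme, the constructive feed-forward network (CFN) of Lin, Zeng and Zhang \cite{LZZ}.

\subsection{Motivations}

CFN averages the outputs over the cells of a Voronoi partition, joins the averages by steep sigmoids, and repeats the procedure on the residuals. Theorem 1 of \cite{LZZ} asserts that $r\ge s$ rounds give the minimax rate for $s$-smooth regression functions, whatever the value of $s$.

Two features of the network stand in the way. First, on each cell it depends only on the distance to the center, so it cannot follow a linear function. Second, on much of a cell it returns the average of the \emph{next} cell, which may contain no data. Iteration changes only the outer weights and removes neither feature.

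\subsection{Contributions}

Our aim was a simpler proof of \cite[Th.~1]{LZZ}. We do not give one for the statement as printed, because each of the two features leads to a counterexample (Theorem \ref{T1}).

Next, we prove what is true of the unchanged algorithm (Theorem \ref{T2}). If every cell has probability at least of order $1/n$, where $n$ is the number of cells, then the asserted rate holds exactly when $s\le1$. The upper bound comes from one scalar recursion.

Finally, we recover the whole asserted conclusion for a modified network (Theorem \ref{T3}). The proof consists of Taylor's formula and a known leave-one-out argument \cite{FW,MVZ}, which we give in full. No proof below relies on a result of \cite{LZZ} or on an external risk bound.

\subsection{Outline}

Section \ref{S2} defines the two networks. Section \ref{S3} states the results and relates them to earlier work. Section \ref{S4} works out the counterexamples on an interval. The proofs are in Section \ref{S5}, and Section \ref{S6} concludes.

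\section{Construction of CFN and Its Modification}\label{S2}

The first three subsections restate the construction of \cite{LZZ}. The fourth describes our changes.

\subsection{Voronoi Partition}

Let $\X\subset\mathbf R^d$ be compact and convex with nonempty interior, and let $|\cdot|$ be the Euclidean norm. For $n\ge2$, put $\delta=n^{-1/d}$. We consider centers $\xi_1,\dots,\xi_n\in\X$ such that, for a fixed integer $\tau\ge1$,
\begin{equation}\label{geo}
 \min_{i\ne j}|\xi_i-\xi_j|\ge\delta/2,\qquad
 \max_{x\in\X}\min_j|x-\xi_j|\le\tau\delta,\qquad
 \max_{j<n}|\xi_{j+1}-\xi_j|\le\tau\delta .
\end{equation}
The rearranged quasi-uniform centers of \cite{LZZ} satisfy (\ref{geo}) with $\tau=2$.\footnote{We read $1/n^d$ in \cite[Eq.~(2)]{LZZ} as $n^{-1/d}$, as the algorithm and the proof there do. The two readings agree for $d=1$, where our counterexamples already apply. All our statements about \cite{LZZ} refer to its arXiv version.} The cell $A_j$ consists of the points of $\X$ whose nearest center is $\xi_j$, with ties given to the smallest index.

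\subsection{Partition-based Distance and the First Order CFN}

Set $t_j=\sum_{i<j}|\xi_{i+1}-\xi_i|$. The partition-based distance $\overline d(\xi_1,x)$ of \cite{LZZ} equals
\begin{equation}\label{t}
 t(x)=t_k+|x-\xi_k|,\qquad x\in A_k .
\end{equation}
Given an activation function $\sigma$ and $w>0$, let $\sigma_j(x)=\sigma(w(t(x)-t_j))$ for $1\le j<n$. Put $\sigma_0=1$, $\sigma_n=0$ and $c_j=\sigma_{j-1}-\sigma_j$, so that $\sum_{j=1}^nc_j=1$.

For a sample $(x_i,y_i)_{i=1}^m$, let $m_j$ be the number of indices $i$ with $x_i\in A_j$, and let $g_j$ be the mean of the corresponding outputs. A mean over no indices is $0$. The first order CFN is
\begin{equation}\label{N1}
 N^1=g_1+\sum_{j=1}^{n-1}(g_{j+1}-g_j)\sigma_j=\sum_{j=1}^ng_jc_j .
\end{equation}

\subsection{Iterative Scheme for the $r$th Order CFN}

Let $e_j^l$ be the mean of the residuals $y_i-N^l(x_i)$ over the indices with $x_i\in A_j$, and define
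\begin{equation}\label{Nl}
 N^{l+1}=N^l+\sum_{j=1}^ne_j^lc_j .
\end{equation}
Then $N^r$ is the estimator called $N^r_{n,w}$ in \cite{LZZ}.

\subsection{Summary of the Modified CFN}

We make one change for each of the two features noted above. The neurons compare $t_k$, instead of $t(x)$, with thresholds placed midway between the $t_j$. The cell means are replaced by truncated polynomial fits of degree less than $r$, and these take the place of the iteration. Write $\pi z=\max\{-M,\min\{M,z\}\}$, where $M$ bounds the outputs.

\begin{algorithm}[H]
\caption{Modified CFN}\label{alg}
\begin{algorithmic}
\STATE {\bf Step 1 (Partition)}: Choose centers satisfying (\ref{geo}), and assign each $x_i$ to its cell.
\STATE {\bf Step 2 (Local fits)}: For each $j$, let $P_j$ minimize $\sum_{i:\,x_i\in A_j}(y_i-P(x_i))^2$ over the polynomials $P$ of total degree less than $r$. Among the minimizers, take the one with the shortest coefficient vector. Set $G_j=\pi P_j$.
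\STATE {\bf Step 3 (Output)}: For $x\in A_k$, return
\[
 \widehat N^r(x)=G_1(x)+\sum_{j=1}^{n-1}\bigl(G_{j+1}(x)-G_j(x)\bigr)\,
 \sigma\Bigl(w\Bigl(t_k-\frac{t_j+t_{j+1}}2\Bigr)\Bigr).
\]
\end{algorithmic}
\end{algorithm}

For $r=1$ we have $G_j=g_j$, and only the arguments of the neurons differ from (\ref{N1}). Given the centers, and for fixed $r$ and $d$, Step 1 takes $\mathcal O(mn)$ operations and Step 2 takes $\mathcal O(m+n)$. The cost therefore has the same order as that of CFN.

\section{Theoretical Behavior}\label{S3}

\subsection{Assumptions and Main Results}

The sample is drawn independently from a distribution $\rho$ on $\X\times[-M,M]$. We denote the input distribution by $\rho_X$, the norm of $L^2(\rho_X)$ by $\|\cdot\|_\rho$, and the regression function by $f_\rho(x)=\int y\,d\rho(y|x)\in[-M,M]$.

Write $s=u+\beta$ with $u\ge0$ an integer and $0<\beta\le1$, and fix $C>0$. The class $\mathcal F^s$ consists of the $u$ times continuously differentiable functions on $\X$ with $|\partial^\alpha f(x)-\partial^\alpha f(x')|\le C|x-x'|^\beta$ for every derivative $\partial^\alpha$ of order $u$.

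\begin{assumption}\label{A1}
$f_\rho\in\mathcal F^s$. We write $\mathcal M$ for the set of all such $\rho$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\sigma$ is bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Moreover, $w\ge4Kn^{1/d}$, where $K>0$ is such that $|\sigma(z)-1|$ and $|\sigma(-z)|$ are less than $n^{-(s+d)/d}$ for all $z\ge K$.
\end{assumption}

The condition on $w$ will be used only in the form
\begin{equation}\label{gate}
 |\sigma(wz)-I_{\{z>0\}}|\le\delta^s/n\qquad\text{if }|z|\ge\delta/4 .
\end{equation}
We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\sim b$ if $a\lesssim b\lesssim a$. These constants may depend on $r$, as in \cite{LZZ}, but not on $m$, $n$, $w$ or $\rho$.

Theorem 1 of \cite{LZZ} makes these assumptions, requires in addition that $\sigma$ be $u$ times differentiable, and asserts that $r\ge s$ and $n\sim m^{d/(2s+d)}$ imply
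\begin{equation}\label{claim}
 \sup_{\rho\in\mathcal M}\E\|N^r-f_\rho\|_\rho^2\sim m^{-\frac{2s}{2s+d}} .
\end{equation}
Our first result shows that (\ref{claim}) fails for every choice of $\sigma$, $w$ and the centers.

\begin{theorem}\label{T1}
Let $s>0$ and $r\ge1$, and let Assumption \ref{A2} hold.

(i) Let $\rho_X$ be uniform on $\X$ and $f_\rho(x)=ax^{(1)}$, where $x^{(1)}$ is the first coordinate and $a>0$ is small enough that $|f_\rho|\le M$. For all large $n$ and every sample,
\[
 \|N^r-f_\rho\|_\rho^2\ge\frac{a^2\,n^{-2/d}}{32(d+2)(4\tau)^d}.
\]

(ii) The set $W=\{x\in A_1:|x-\xi_1|\ge\delta/4\}$ is nonempty. If $\rho_X(W)=1$, the output is identically $M$, and $n\ge r2^r$, then $\|N^r-f_\rho\|_\rho^2\ge M^2/4$ almost surely.

Thus (i) contradicts (\ref{claim}) for every $s>1$, and (ii) contradicts it for every $s>0$.
\end{theorem}

By (ii), a positive result for CFN needs a condition on $\rho_X$. Let $\Delta$ be the diameter of $\X$, fix $0<\kappa\le(5\Delta)^{-d}$, and define
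\[
 \mathcal M_\kappa=\{\rho\in\mathcal M:\ \rho_X(A_j)\ge\kappa/n\ \text{ for all } j\}.
\]
By convexity and (\ref{geo}), $A_j$ contains $\xi_j+\frac{\delta}{5\Delta}(\X-\xi_j)$. Hence uniform inputs satisfy this condition. So does any input density that is bounded away from zero, for a suitable $\kappa$.

\begin{theorem}\label{T2}
Let $s>0$, $r\ge1$ and $n\sim m^{d/(2s+d)}$, and let Assumption \ref{A2} hold. Then, for all large $m$,
\[
 \sup_{\rho\in\mathcal M_\kappa}\E\|N^r-f_\rho\|_\rho^2\sim m^{-\frac{2\min\{s,1\}}{2s+d}} .
\]
\end{theorem}

The modified network needs no restriction on $s$ or on $\rho_X$.

\begin{theorem}\label{T3}
Let $s>0$, let $r\ge s$ be an integer, let $n\sim m^{d/(2s+d)}$, and let Assumption \ref{A2} hold. Then the output of Algorithm \ref{alg} satisfies
\[
 \sup_{\rho\in\mathcal M}\E\|\widehat N^r-f_\rho\|_\rho^2\sim m^{-\frac{2s}{2s+d}} .
\]
\end{theorem}

\subsection{Remarks and Comparisons}

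The two parts of Theorem \ref{T1} correspond to two steps in \cite[Sec.~V-B]{LZZ}. The final induction there gains one power of the mesh norm per round by applying the mean value theorem to expressions that contain $\sigma_k(x)$. However, the argument of this neuron varies by at least $w\delta/4\ge K$ within $A_k$, so no such power is gained. Earlier in that section, the event that the cell following the test point's cell is empty is given a contribution of order $n/m$. With $p_k=\rho_X(A_k)$, it is true that $\sum_kp_k(1-p_k)^m\le n/m$, but $\sum_kp_k(1-p_{k+1})^m$ can equal $1$.

The argument in \cite{LZZ} follows the sample error and the approximation error separately through the iteration, and compares the latter with a family of auxiliary networks. Our proof of Theorem \ref{T2} follows one number, the largest root mean square error over the cells, and shows that a round increases it by at most a constant factor, up to the error of a cell mean. Neither this proof nor that of Theorem \ref{T3} differentiates $\sigma$. Convexity enters the upper bounds only through Taylor's formula. Both of them hold on any compact $\X$ when $s\le1$, and that of Theorem \ref{T3} does so for all $s$ if $f_\rho$ is $s$-smooth on the convex hull of $\X$.

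Fitting residuals does remove saturation for Nadaraya--Watson estimates \cite{PLH}. On the other hand, it has no effect on projection smoothers such as cell averages \cite{CHM}. Theorem \ref{T2} shows that CFN behaves like the latter as far as rates are concerned. Our bound for a single cell mean is the usual one for partitioning estimates \cite[Ch.~4]{GKKW}.

The statistical content of Theorem \ref{T3} is not new. The modified network is uniformly close to a truncated piecewise polynomial least squares estimate, and owes its accuracy to that estimate. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Th.~1]{MVZ}, building on Forster and Warmuth \cite{FW}, removed the logarithm from the classical bound for truncated least squares \cite[Th.~11.3]{GKKW}. Section \ref{P3} is a version of their argument for bounded outputs, with weaker constants. Minimax rates for series estimators are derived from the Forster--Warmuth method in \cite{YKT}. The minimax lower bound is classical \cite{Stone}, and we prove it by Assouad's method \cite[Ch.~2]{Tsy}.

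Among other constructions, the networks of Chui, Lin and Zhou \cite{CLZ}, which have three hidden layers, reach the optimal rate for $s\le1$. Those of Braun, Kohler and Krzy\.zak \cite{BKK} have prescribed inner weights and fitted outer weights, and reach it for every $s$ up to a logarithmic factor. Theorem \ref{T3} covers every $s$ without that factor, but for $r>1$ its outer weights are functions of $x$. The proof of Theorem \ref{T1}(i) shows that some change of architecture is necessary, since it applies to any scalar outer weights on the hidden layer of CFN.

\section{Examples}\label{S4}

Both failures can be checked by hand. Take $\X=[0,1]$, $M=1$, the logistic function $\sigma$, and $\xi_j=(2j-1)/(2n)$. The mesh norm and the separation radius both equal $1/(2n)$, so all requirements of \cite{LZZ} on the centers are met.

\subsection{A Linear Target}

Let $x$ be uniform and $y=x$, and take $s=r=2$ and $n=\lceil m^{1/5}\rceil$. By (\ref{t}), $N^r(\xi_k+z)-\xi_k$ is an even function of $z$ for $|z|<1/(2n)$. It is therefore orthogonal to $z$ on this interval, and
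\[
 \|N^r-f_\rho\|_\rho^2\ge n\int_{-1/(2n)}^{1/(2n)}z^2\,dz=\frac1{12n^2}\sim m^{-2/5}.
\]
The rate asserted in (\ref{claim}) is $m^{-4/5}$.

Replacing $t(x)$ by the signed coordinate $x-\xi_1$ would not save the statement, which allows arbitrarily large $w$. Indeed, fix the sample and let $w\to\infty$. Each neuron converges pointwise. The outer weights, being polynomials in the values $\sigma_j(x_i)$, converge as well. The limiting network is constant on each interval $(\xi_j,\xi_{j+1})$, so Fatou's lemma gives $\liminf_{w\to\infty}\E\|N^r-f_\rho\|_\rho^2\ge(n-1)/(12n^3)$.

\subsection{A Constant Target}

Let $\rho$ be the point mass at $(x,y)=(0,1)$. Only $A_1$ contains data, and $1-c_1(0)=\sigma(w/(2n))>1/2$. Each round multiplies the residual at $0$ by this number. Hence, for all $m$, $n$ and $w$,
\[
 \|N^r-f_\rho\|_\rho^2=\sigma\bigl(w/(2n)\bigr)^{2r}>4^{-r}.
\]
For this fixed distribution, CFN of any fixed order is not even consistent.

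\section{Proofs of Theorems \ref{T1}--\ref{T3}}\label{S5}

We write $f=f_\rho$. If $f\in\mathcal F^s$ and $T_\xi$ is its Taylor polynomial of degree $u$ at $\xi\in\X$, then Taylor's formula gives
\begin{equation}\label{taylor}
 |f(x)-T_\xi(x)|\le\frac{Cd^{u/2}}{u!}\,|x-\xi|^s,\qquad x\in\X .
\end{equation}

\subsection{Bounding the Error of CFN from Below}

This subsection proves Theorem \ref{T1}.

(i) Let $B_k$ be the open ball of radius $\delta/4$ about $\xi_k$. Call $k$ interior if $B_k\subset\X$. In that case $B_k\subset A_k$, so $N^r-f(\xi_k)$ is invariant on $B_k$ under reflection through $\xi_k$, whereas $f-f(\xi_k)$ changes sign. The two functions are orthogonal in $L^2(B_k)$, and therefore
\begin{equation}\label{ball}
 \int_{B_k}(N^r-f)^2dx\ge\int_{B_k}(f-f(\xi_k))^2dx=\frac{a^2\delta^2}{16(d+2)}\operatorname{vol}(B_k).
\end{equation}
For large $n$, the points of $\X$ at distance at least $2\tau\delta$ from its boundary make up at least half of its volume. Each of them lies within $\tau\delta$ of a center, and that center is interior. Hence $(4\tau)^d\sum_{k\text{ interior}}\operatorname{vol}(B_k)\ge\operatorname{vol}(\X)/2$. Summing (\ref{ball}) over the interior indices and dividing by $\operatorname{vol}(\X)$ proves (i).

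(ii) The point of the segment $[\xi_1,\xi_2]$ at distance $\delta/4$ from $\xi_1$ is at distance at least $\delta/4$ from every other center, so it belongs to $W$. By (\ref{gate}), $|c_1|\le1/n$ on $W$. Almost surely all inputs lie in $W$, and then (\ref{N1}) and (\ref{Nl}) give
\[
 N^l=a_lc_1,\qquad a_1=M,\qquad a_{l+1}=M+(1-\bar c)a_l,
\]
where $\bar c$ is the mean of the numbers $c_1(x_i)$. Since $|1-\bar c|\le2$, we have $|a_r|\le r2^{r-1}M$. Thus $|N^r|\le M/2$ on $W$, while $f=M$. This proves (ii). \hfill$\Box$

\subsection{Bounding the Error of CFN from Above}\label{P2}

Let $\rho\in\mathcal M_\kappa$ and $\nu=\min\{s,1\}$. We have
\begin{equation}\label{holder}
 |f(x)-f(x')|\lesssim|x-x'|^\nu .
\end{equation}
For $s\le1$ this is the definition of $\mathcal F^s$. For $s>1$, fix $\xi$ and apply (\ref{taylor}) to $f$ and to its first derivatives. This bounds $f-T_\xi$ and its gradient. Since $|f|\le M$, the polynomial $T_\xi$ is bounded on $\X$, and so is its gradient, by equivalence of norms in finite dimension. Hence $|\nabla f|\lesssim1$, which gives (\ref{holder}).

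\emph{Localization.} Let $x\in A_k$. By (\ref{geo}), $t(x)-t_j\ge\delta/2$ for $j<k$, and $t(x)-t_j\le-\delta/2$ for $j\ge k+2\tau+1$. Put $\gamma_{kj}=\sup_{A_k}|c_j|$. Then (\ref{gate}) gives
\begin{equation}\label{local}
 \gamma_{kj}\le2\delta^s/n\quad\text{unless } k\le j\le k+2\tau+1,
 \qquad\text{and so}\qquad
 \sum_{j=1}^n\gamma_{kj}\le\Lambda:=8\tau\|\sigma\|_\infty+2 .
\end{equation}

\emph{Cell means.} Put $\zeta_j=g_j-f(\xi_j)$ and condition on the inputs. If $m_j\ge1$, then $\zeta_j$ has mean $\mathcal O(\delta^\nu)$ by (\ref{holder}), and variance at most $M^2/m_j$. If $m_j=0$, then $|\zeta_j|\le M$. In both cases its second moment is $\lesssim\delta^{2\nu}+1/(m_j+1)$. With $p=\rho_X(A_j)\ge\kappa/n$,
\[
 \E\frac1{m_j+1}=\int_0^1(1-p+pz)^m\,dz\le\frac1{(m+1)p}\le\frac n{\kappa m}\lesssim\delta^{2s}\le\delta^{2\nu}.
\]
Writing $\|Z\|_2=(\E Z^2)^{1/2}$, we conclude that $\eta:=\max_j\|\zeta_j\|_2\lesssim\delta^\nu$.

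\emph{Recursion.} Define
\[
 R_k^l=\sup_{x\in A_k}|N^l(x)-f(\xi_k)|,\qquad \lambda_l=\max_k\|R_k^l\|_2 .
\]
Since $\sum_jc_j=1$, we have $R_k^1\le\sum_j\gamma_{kj}\bigl(|\zeta_j|+|f(\xi_j)-f(\xi_k)|\bigr)$. For the exceptional indices in (\ref{local}), $|\xi_j-\xi_k|\le3\tau^2\delta$, and so $|f(\xi_j)-f(\xi_k)|\lesssim\delta^\nu$. For the other indices this difference is at most $2M$, and their weights $\gamma_{kj}$ sum to at most $2\delta^s$. Minkowski's inequality now gives $\lambda_1\lesssim\delta^\nu$.

If $m_j\ge1$, then $e_j^l$ equals $\zeta_j$ minus the mean of $N^l(x_i)-f(\xi_j)$ over $x_i\in A_j$. Otherwise $e_j^l=0$. In either case $|e_j^l|\le|\zeta_j|+R_j^l$, and (\ref{Nl}) yields
\[
 R_k^{l+1}\le R_k^l+\sum_{j=1}^n\gamma_{kj}\bigl(|\zeta_j|+R_j^l\bigr),
 \qquad\text{hence}\qquad
 \lambda_{l+1}+\eta\le(1+\Lambda)(\lambda_l+\eta).
\]
Therefore $\lambda_r\lesssim\delta^\nu$. Using (\ref{holder}) once more, we obtain
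\[
 \E\|N^r-f\|_\rho^2\lesssim\sum_{k=1}^n\rho_X(A_k)\bigl(\lambda_r^2+\delta^{2\nu}\bigr)\lesssim\delta^{2\nu}\sim m^{-\frac{2\nu}{2s+d}} .
\]
This is the upper bound in Theorem \ref{T2}.

\subsection{Bounding the Error of the Modified CFN}\label{P3}

Let $\rho\in\mathcal M$. Let $V$ be the space of functions that agree on each cell with a polynomial of degree less than $r$. Its dimension $D$ is at most $n\binom{r-1+d}{d}$. Since $u<s\le r$, (\ref{taylor}) provides a member of $V$ within uniform distance $\epsilon\lesssim\delta^s$ of $f$. The function $P=\sum_kP_kI_{A_k}$ is a least squares fit to the sample from $V$.

\emph{Removing the neurons.} The number $t_k-(t_j+t_{j+1})/2$ is at least $\delta/4$ for $j<k$, and at most $-\delta/4$ for $j\ge k$. Since $G_k=G_1+\sum_{j<k}(G_{j+1}-G_j)$ and $|G_j|\le M$, (\ref{gate}) gives
\begin{equation}\label{close}
 \sup_{x\in\X}|\widehat N^r(x)-\pi P(x)|\le2M\delta^s .
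\end{equation}

\emph{Leaving one out.} Draw $m+1$ independent observations. Let $b_i$ be the value at $x_i$ of the fit computed from the other $m$. Every term in the following sum has expectation $\E\|\pi P-f\|_\rho^2$, so
\begin{equation}\label{loo}
 (m+1)\,\E\|\pi P-f\|_\rho^2=\E\sum_{i=1}^{m+1}\bigl(\pi b_i-f(x_i)\bigr)^2 .
\end{equation}
Let $H$ be the orthogonal projection of $\mathbf R^{m+1}$ onto $\{(v(x_i))_i:v\in V\}$. Its diagonal entries $h_i$ lie in $[0,1]$ and sum to at most $D$. Put $Y=(y_i)_i$, $F=(f(x_i))_i$ and $z=HY$.

Suppose that $y_i$ is replaced by $b_i$. The fit that omits observation $i$ then has zero residual at $x_i$, so it is a least squares fit to all $m+1$ points. Its value at $x_i$ is thus the $i$th coordinate of the projection of the altered output vector. This says that $b_i=z_i+h_i(b_i-y_i)$, that is,
\[
 z_i=(1-h_i)b_i+h_iy_i .
\]
It follows that $|\pi b_i-\pi z_i|\le2Mh_i$. Indeed, if $|b_i|\le M$, then $|b_i-z_i|\le2Mh_i$. If $b_i>M$, then $z_i\ge M-2Mh_i$, and the case $b_i<-M$ is symmetric. Since $|F_i|\le M$, we get $|\pi b_i-F_i|\le|z_i-F_i|+2Mh_i$. Squaring, summing and using Pythagoras' theorem, we find
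\[
 \sum_i(\pi b_i-F_i)^2\le2|HF-F|^2+2|H(Y-F)|^2+8M^2D .
\]
Here $|HF-F|^2\le(m+1)\epsilon^2$. Given the inputs, the coordinates of $Y-F$ are independent and centered, with variances at most $M^2$. Hence $\E|H(Y-F)|^2\le M^2D$, and (\ref{loo}) gives
\[
 \E\|\pi P-f\|_\rho^2\le2\epsilon^2+\frac{10M^2D}{m+1}.
\]
Together with (\ref{close}), this shows that
\[
 \E\|\widehat N^r-f\|_\rho^2\lesssim n^{-2s/d}+\frac nm\sim m^{-\frac{2s}{2s+d}},
\]
which is the upper bound in Theorem \ref{T3}.

\subsection{Bounding the Minimax Error}

We show that every estimator has worst-case error $\gtrsim m^{-2s/(2s+d)}$, even when $\rho_X$ is uniform. Fix a cube $Q\subset\X$ and a nonzero $C^\infty$ function $\phi$ supported in its interior, with $|\phi|\le1$. Put $q=\lceil m^{1/(2s+d)}\rceil$. Divide $Q$ into $J=q^d$ equal cubes $Q_j$, and let $\phi_j$ be the copy of $\phi$ rescaled to $Q_j$. For $\omega\in\{-1,1\}^J$, define
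\[
 f_\omega=M\theta\sum_{j=1}^J\omega_j\phi_j,\qquad\theta=cq^{-s}.
\]
Between points $x$ and $x'$, a derivative of $f_\omega$ of order $u$ changes by at most a constant times $cq^{-\beta}\min\{1,q|x-x'|\}\le c|x-x'|^\beta$. Hence $f_\omega\in\mathcal F^s$ for a small fixed $c\le1/2$. Given $x$, let $y\in\{-M,M\}$ have mean $f_\omega(x)$, and let $p_\omega$ be the density of the whole sample.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. Then
\[
 \int\sqrt{p_\omega p_{\omega'}}
 =\Bigl(\int\sqrt{1-\theta^2\phi_j^2}\,d\rho_X\Bigr)^m
 \ge\Bigl(1-\frac{\theta^2}J\Bigr)^m\ge1-c^2\ge\frac12 .
\]
By the Cauchy--Schwarz inequality, the square of the left side is at most $2\int\min\{p_\omega,p_{\omega'}\}$. Thus $\int\min\{p_\omega,p_{\omega'}\}\ge1/8$. Moreover, every function $g$ satisfies
\[
 \int_{Q_j}\bigl[(g-f_\omega)^2+(g-f_{\omega'})^2\bigr]d\rho_X\ge\frac{2M^2\theta^2\|\phi\|_\rho^2}J .
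\]
The expected errors of any estimator on $Q_j$ under $\omega$ and under $\omega'$ therefore add up to at least one eighth of the right side. Averaging over $\omega$ and summing over $j$, we find an $\omega$ for which the expected error is at least $M^2\theta^2\|\phi\|_\rho^2/8\sim m^{-2s/(2s+d)}$.

This gives the lower bound in Theorem \ref{T3}, and that in Theorem \ref{T2} for $s\le1$. For $s>1$, the lower bound in Theorem \ref{T2} follows from Theorem \ref{T1}(i). Both theorems are proved. \hfill$\Box$

\section{Conclusion}\label{S6}

The optimal rate asserted for CFN in \cite{LZZ} does not hold in the stated generality. With the prescribed parameters, CFN attains it for $s\le1$ when every cell has enough probability, and no number of iterations extends it to $s>1$. Centering the thresholds between cells and fitting a polynomial on each cell restores the rate for every smoothness and every input distribution. Our results leave open whether residual iteration can achieve the same with scalar outer weights, if the neurons are less steep and their arguments are not radial on the cells.

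\end{document}
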